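# Solution Continuity of Parametric Generalized Vector Equilibrium Problems without Convexlikeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parametric generalized vector equilibrium problems with a continuous compact-valued constraint mapping, an upper semicontinuous compact-valued bifunction and solvable linear scalarizations. Chen, Li and Teo established the continuity of the solution mapping when the bifunction is strictly monotone and cone-convexlike. We prove that convexlikeness can be deleted, with nothing put in its place, and that strict monotonicity is needed only at the reference parameter. This follows from a more general theorem, which also covers certain nonmonotone problems and problems with non-unique scalar solutions. The proof replaces the separation theorem by a fixed point argument on the scalarizing functionals.

**Keywords:** Lower semicontinuity; Continuity; Parametric generalized vector equilibrium problems; Scalarization; Domination; Hidden convexity.

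## 1 Introduction

Vector equilibrium problems contain vector optimization problems and vector variational inequalities as particular cases. A basic question about them is whether the solution set varies continuously with the data. Lower semicontinuity is the harder half of this question, since every solution has to survive a small perturbation.

Linear scalarization is a standard tool here. Cheng and Zhu [7] applied it to weak vector variational inequalities, Gong [10] to weak vector equilibrium problems, and Gong and Yao [11] to efficient solutions. Chen, Li and Teo [6, Theorems 3.1 and 3.2] treated a set-valued bifunction $F$ on a moving set $A(\mu)$. Assuming that all linearly scalarized problems are solvable, they obtained the continuity of the solution mapping from four conditions:

1. $A$ is continuous and compact-valued;
2. $F$ is upper semicontinuous and compact-valued;
3. $F$ is $C$-strictly monotone for every parameter;
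4. $F$ is $C$-convexlike in its second variable for every parameter.

Li and Fang [12], Peng, Yang and Peng [15], and Chen and Huang [4] later relaxed the third condition. To our knowledge, the results in this line all keep a convexity assumption in the second variable, which is used to show by separation that every solution solves a scalarized problem. Nonconvex problems have been studied by direct arguments [1,3] and by nonlinear scalarization [5,19], but under other hypotheses on the bifunction or on its solutions.

The aim of this paper is to show that the fourth condition is superfluous. Under the remaining assumptions of [6], every solution solves a scalarized problem and the solution mapping is continuous. The spaces are arbitrary Hausdorff topological vector spaces, and neither the feasible sets nor the values of $F$ need be convex or connected. Moreover, the third condition may be reduced to a strict pseudomonotonicity condition at the reference parameter alone (Theorem 3.2).

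The main step is to prove that every feasible point is dominated by a solution of some scalarized problem. This leads to Theorem 3.1, in which monotonicity is replaced by a density condition on undominated points. The scalar solutions there may be non-unique, provided that the nearby problems satisfy an acyclicity or quasiconvexity condition together with lower semicontinuity in the first variable.

Section 2 describes the problem and collects the tools. Section 3 contains the continuity theorems. Section 4 shows that solvable strictly monotone problems have a hidden convexity property, gives a Hausdorff estimate under a modulus of monotonicity, and examines the sharpness of the hypotheses.

## 2 Preliminaries

Let $X$ and $Y\ne\{0\}$ be real Hausdorff topological vector spaces, $\Lambda$ a topological space, and $C\subset Y$ a pointed closed convex cone with nonempty interior. Let $B\subset X$, and let $A:\Lambda\to2^B$ and $F:B\times B\times\Lambda\to2^Y$ be set-valued mappings. The parametric generalized vector equilibrium problem (PGVEP) has the solution set
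$$S(\mu)=\{x\in A(\mu)\mid F(x,y,\mu)\cap(-\operatorname{int}C)=\emptyset,\ \forall y\in A(\mu)\}.$$
We also consider
$$W(\mu)=\{x\in A(\mu)\mid F(x,y,\mu)\not\subset-\operatorname{int}C,\ \forall y\in A(\mu)\}.$$

**Definition 2.1** [2] A set-valued mapping $G$ between topological spaces is *lower semicontinuous* (l.s.c.) at $\lambda_0$ if each open set meeting $G(\lambda_0)$ meets $G(\lambda)$ for all $\lambda$ near $\lambda_0$. It is *upper semicontinuous* (u.s.c.) at $\lambda_0$ if each open set containing $G(\lambda_0)$ contains $G(\lambda)$ for all $\lambda$ near $\lambda_0$. It is *continuous* at $\lambda_0$ if it has both properties.

We use two standard facts about a net $\lambda_\alpha\to\lambda_0$. If $G$ is l.s.c. at $\lambda_0$ and $x\in G(\lambda_0)$, then along a subnet there are $x_\alpha\in G(\lambda_\alpha)$ with $x_\alpha\to x$. If $G$ is u.s.c. at $\lambda_0$ and $G(\lambda_0)$ is compact, then every net $x_\alpha\in G(\lambda_\alpha)$ has a subnet converging to a point of $G(\lambda_0)$.

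The following assumption is in force throughout the paper.

**(H)** *$A$ has nonempty compact values, and $F$ is u.s.c. with nonempty compact values on $B\times B\times\Lambda$.*

Fix $e\in\operatorname{int}C$, and give the set
$$\Delta=\{f\in Y^*\mid f(e)=1,\ f(c)\ge0\ \ \forall c\in C\}$$
the weak* topology. Each nonzero element of the dual cone of $C$ is a positive multiple of an element of $\Delta$. For $f\in\Delta$, put
$$\sigma_f(x,y,\mu)=\max_{z\in F(x,y,\mu)}f(z),\qquad \tau_f(x,y,\mu)=\min_{z\in F(x,y,\mu)}f(z).$$

**Lemma 2.1**

(i) *$\Delta$ is nonempty, convex and compact, and $(f,z)\mapsto f(z)$ is continuous on $\Delta\times Y$.*

(ii) *A point $z$ belongs to $\operatorname{int}C$ (resp. $C$) if and only if $f(z)>0$ (resp. $f(z)\geq 0$) for all $f\in\Delta$.*

(iii) *The function $\sigma$ is convex in $f$ and upper semicontinuous on $\Delta\times B\times B\times\Lambda$.*

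(iv) *If $F(\cdot,y,\mu)$ is l.s.c. on $A(\mu)$, then $(f,x)\mapsto\tau_f(x,y,\mu)$ is upper semicontinuous on $\Delta\times A(\mu)$.*

**Proof.** Separating a point from the open convex cone $\operatorname{int}C$ shows that $\Delta\neq\emptyset$ and gives (ii) for $\operatorname{int}C$. The statement for $C$ follows by considering $z+\varepsilon e$ with $\varepsilon\downarrow 0$.

The set $V=(e-\operatorname{int}C)\cap(\operatorname{int}C-e)$ is an open neighborhood of $0$ on which $|f|\le1$ for all $f\in\Delta$. Thus $\Delta$ is equicontinuous and weak* closed, and (i) follows from the Alaoglu–Bourbaki theorem.

Convexity in (iii) is clear. Let $q_0\in B\times B\times\Lambda$ and $\varepsilon>0$. For $q$ near $q_0$ we have $F(q)\subset F(q_0)+\varepsilon V$, so $\sigma_f(q)\le\sigma_f(q_0)+\varepsilon$ for all $f$. The function $f\mapsto\sigma_f(q_0)$ is continuous by (i) and the compactness of $F(q_0)$. This proves (iii).

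For (iv), let $\tau_f(x,y,\mu)<r$, and choose $z\in F(x,y,\mu)$ with $f(z)<r$. There is an open neighborhood $Q$ of $z$ such that $g<r$ on $Q$ for all $g\in\Delta$ near $f$. Since $F(x',y,\mu)$ meets $Q$ for $x'\in A(\mu)$ near $x$, we get $\tau_g(x',y,\mu)<r$. $\square$

The scalarized solution sets are
$$S_f(\mu)=\{x\in A(\mu)\mid\tau_f(x,y,\mu)\ge0,\ \forall y\in A(\mu)\},$$
$$W_f(\mu)=\{x\in A(\mu)\mid\sigma_f(x,y,\mu)\ge0,\ \forall y\in A(\mu)\}.$$
Put $P(\mu)=\bigcup_{f\in\Delta}S_f(\mu)$. By Lemma 2.1(ii),
$$S_f(\mu)\subset W_f(\mu),\qquad P(\mu)\subset S(\mu)\subset W(\mu),\tag{1}$$
and for $x\in A(\mu)$,
$$x\in W(\mu)\iff\forall y\in A(\mu)\ \ \exists f\in\Delta:\ \sigma_f(x,y,\mu)\ge0.\tag{2}$$
We call (PGVEP) *scalarly solvable at $\mu$* if $S_f(\mu)\ne\emptyset$ for all $f\in\Delta$. In [6] this is a standing assumption at every $\mu$.

**Definition 2.2** Let $\mu\in\Lambda$.

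(i) $F(\cdot,\cdot,\mu)$ is *$C$-strictly monotone* if $F(x,y,\mu)+F(y,x,\mu)\subset-\operatorname{int}C$ for all distinct $x,y\in A(\mu)$. Equivalently,
$$\sigma_f(x,y,\mu)+\sigma_f(y,x,\mu)<0\quad\text{for all such }x,y\text{ and all }f\in\Delta.\tag{3}$$

(ii) A point $y\in A(\mu)$ *dominates* $x\in A(\mu)$ at $\mu$ if $\sigma_g(y,x,\mu)\ge0$ for all $g\in\Delta$. The set of points $x\in A(\mu)$ that are dominated by no $y\ne x$ is denoted by $D(\mu)$.

For single-valued $F$, domination means $F(y,x,\mu)\in C$. For set-valued $F$ it depends only on the convex hull of $F(y,x,\mu)$, and so does (3). This is why no assumption on the shape of the values will be needed.

We need two known existence theorems. A nonempty compact space is *acyclic* if its reduced rational Čech homology vanishes. Nonempty compact convex sets and compact contractible sets are acyclic.

**Lemma 2.2** (Fan [9]) *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\varphi:K\times K\to\mathbb R$ be upper semicontinuous in the first variable, quasiconvex in the second, and nonnegative on the diagonal. Then some $u\in K$ satisfies $\varphi(u,v)\ge0$ for all $v\in K$.*

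**Lemma 2.3** (see Shioji [17]) *Let $\Sigma$ be a finite-dimensional simplex and $K$ a compact Hausdorff space. Let $T:\Sigma\to2^K$ be u.s.c. with nonempty compact acyclic values, and let $p:K\to\Sigma$ be continuous. Then $t\in p(T(t))$ for some $t\in\Sigma$.*

For single-valued $T$, Lemma 2.3 is Brouwer's theorem. Only this case is needed to remove convexlikeness from [6].

## 3 Lower Semicontinuity and Continuity without Convexlikeness

**Lemma 3.1** *Let $A$ be continuous at $\mu_0$. Then $W$ is u.s.c. at $\mu_0$, and $(f,\mu)\mapsto W_f(\mu)$ is u.s.c. at each point of $\Delta\times\{\mu_0\}$.*

**Proof.** If the first assertion fails, there are an open set $Q\supset W(\mu_0)$ and nets $\mu_\alpha\to\mu_0$ and $x_\alpha\in W(\mu_\alpha)\setminus Q$. Passing to a subnet, we may assume that $x_\alpha\to x\in A(\mu_0)\setminus Q$.

Fix $y\in A(\mu_0)$. Along a further subnet there are $y_\alpha\in A(\mu_\alpha)$ with $y_\alpha\to y$. By (2), there are $f_\alpha\in\Delta$ with $\sigma_{f_\alpha}(x_\alpha,y_\alpha,\mu_\alpha)\ge0$, and we may assume that $f_\alpha\to f\in\Delta$. Lemma 2.1(iii) gives $\sigma_f(x,y,\mu_0)\ge0$. Since $y$ was arbitrary, $x\in W(\mu_0)\subset Q$, a contradiction.

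The second assertion is proved in the same way, with the net $f_\alpha\to f$ given in advance. $\square$

Consider the following three alternative conditions at a parameter $\mu$.

- **(R1)** For every $f\in\Delta$, the sets $S_f(\mu)$ and $W_f(\mu)$ coincide and consist of one point.
- **(R2)** $F(\cdot,y,\mu)$ is l.s.c. on $A(\mu)$ for each $y\in A(\mu)$, and $S_f(\mu)$ is nonempty and acyclic for each $f\in\Delta$.
- **(R3)** $A(\mu)$ is convex. For all $x,y\in A(\mu)$ and $f\in\Delta$, the mapping $F(\cdot,y,\mu)$ is l.s.c. on $A(\mu)$, $F(x,x,\mu)\subset C$, and $\tau_f(x,\cdot,\mu)$ is quasiconvex on $A(\mu)$.

The hypotheses of the existence result [6, Proposition 3.2] imply (R3).

The next lemma takes the place of the separation argument. Its fixed point step is modeled on the Gale–Nikaidô–Debreu lemma of equilibrium theory [8,14].

**Lemma 3.2** *If one of (R1), (R2), (R3) holds at $\mu$, then $P(\mu)$ is compact, and every $x\in A(\mu)$ is dominated at $\mu$ by a point of $P(\mu)$.*

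**Proof.** We omit $\mu$ from the notation. The set
$$\Gamma=\{(f,u)\in\Delta\times A\mid u\in S_f\}$$
is closed, by Lemma 2.1(iii) under (R1) and by Lemma 2.1(iv) otherwise. Hence $\Gamma$ and its projection $P$ are compact.

Suppose that no point of $P$ dominates $x$. Then the relatively open sets $\{u\in A\mid\sigma_g(u,x)<0\}$, $g\in\Delta$, cover $P$. Choose a finite subcover $U_1,\dots,U_n$, corresponding to $g_1,\dots,g_n$. Put $U_0=A\setminus P$ and take any $g_0\in\Delta$.

Since $A$ is compact and Hausdorff, there is a continuous partition of unity $p=(p_0,\dots,p_n)$ on $A$ such that $p_i(u)>0$ implies $u\in U_i$. Define a continuous mapping $\beta:A\to\Delta$ by
$$\beta(u)=\sum_{i=0}^np_i(u)g_i.$$
We claim that
$$u\in S_{\beta(u)}\quad\text{for some }u\in A.\tag{4}$$

Under (R1) or (R2), let $\Sigma$ be the standard simplex in $\mathbb R^{n+1}$, and put $T(t)=S_{\sum_i t_ig_i}$. This mapping has a closed graph and takes its values in the compact set $A$, so it is u.s.c. Its values are nonempty, compact and acyclic. Lemma 2.3 gives $t\in\Sigma$ and $u\in T(t)$ with $p(u)=t$, which is (4).

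Under (R3), the function $\varphi(u,y)=\tau_{\beta(u)}(u,y)$ is upper semicontinuous in $u$ by Lemma 2.1(iv), quasiconvex in $y$, and nonnegative on the diagonal. So Lemma 2.2 gives (4).

The point $u$ in (4) lies in $P$, and hence $p_0(u)=0$. By (4) and the convexity of $\sigma$ in the functional,
$$0\le\sigma_{\beta(u)}(u,x)\le\sum_{i=1}^np_i(u)\,\sigma_{g_i}(u,x)<0,$$
a contradiction. $\square$

We now state the main theorem. In case (b), the passage from domination to lower semicontinuity follows a pattern familiar from vector optimization [16].

**Theorem 3.1** *Let $A$ be continuous at $\mu_0$, and let*
$$W(\mu_0)\subset\operatorname{cl}D(\mu_0).\tag{5}$$
*Assume that at least one of the following holds:*

(a) *(PGVEP) is scalarly solvable in a neighborhood of $\mu_0$, and each $W_f(\mu_0)$, $f\in\Delta$, has at most one point;*

(b) *at each $\mu$ in a neighborhood of $\mu_0$, one of (R1), (R2), (R3) holds.*

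*Then*
$$S(\mu_0)=W(\mu_0)=\bigcup_{f\in\Delta}S_f(\mu_0),\tag{6}$$
*and the mappings $P$, $S$ and $W$ are continuous at $\mu_0$.*

**Proof.** Condition (a) implies (R1) at $\mu_0$, so Lemma 3.2 applies at $\mu_0$ in both cases. A point of $D(\mu_0)$ can be dominated only by itself, and therefore lies in $P(\mu_0)$. As $P(\mu_0)$ is closed, (1) and (5) give
$$\operatorname{cl}D(\mu_0)\subset P(\mu_0)\subset S(\mu_0)\subset W(\mu_0)\subset\operatorname{cl}D(\mu_0).$$
This proves (6). The upper semicontinuity of all three mappings follows from (1), (6) and Lemma 3.1.

By (1) and (6), it remains to prove that $P$ is l.s.c. at $\mu_0$. Let $Q$ be an open set meeting $P(\mu_0)=\operatorname{cl}D(\mu_0)$, and choose $x\in Q\cap D(\mu_0)$.

In case (a), there is $f\in\Delta$ with $W_f(\mu_0)=\{x\}\subset Q$. By Lemma 3.1,
$$\emptyset\ne S_f(\mu)\subset W_f(\mu)\subset Q$$
for all $\mu$ near $\mu_0$. Hence $P(\mu)$ meets $Q$ for these $\mu$.

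In case (b), suppose that $P(\mu_\alpha)\cap Q=\emptyset$ for a net $\mu_\alpha\to\mu_0$. Along a subnet there are $x_\alpha\in A(\mu_\alpha)$ with $x_\alpha\to x$. By Lemma 3.2, eventually some $y_\alpha\in P(\mu_\alpha)$ dominates $x_\alpha$ at $\mu_\alpha$. We may assume that $y_\alpha\to y\in A(\mu_0)$, and then $y\notin Q$. For every $g\in\Delta$,
$$\sigma_g(y,x,\mu_0)\ge\limsup_\alpha\sigma_g(y_\alpha,x_\alpha,\mu_\alpha)\ge0.$$
Thus $y$ dominates $x$ at $\mu_0$. Since $x\in D(\mu_0)$, we get $y=x\in Q$, a contradiction. $\square$

Under strict monotonicity, both (5) and the uniqueness in (a) are automatic.

**Theorem 3.2** *Let $A$ be continuous at $\mu_0$, and let (PGVEP) be scalarly solvable in a neighborhood of $\mu_0$. Assume that $F(\cdot,\cdot,\mu_0)$ is $C$-strictly monotone or, more generally, that*
$$\min\{\sigma_f(x,y,\mu_0),\sigma_f(y,x,\mu_0)\}<0\tag{7}$$
*for all $f\in\Delta$ and all distinct $x,y\in A(\mu_0)$. Then (6) holds, and $P$, $S$ and $W$ are continuous at $\mu_0$.*

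**Proof.** Clearly (3) implies (7). Two distinct points of $W_f(\mu_0)$ would violate (7), so condition (a) of Theorem 3.1 holds.

If some $y\ne x$ dominates $x$ at $\mu_0$, then (7) gives $\sigma_f(x,y,\mu_0)<0$ for every $f\in\Delta$. By (2), $x\notin W(\mu_0)$. Hence $W(\mu_0)\subset D(\mu_0)$, and Theorem 3.1 applies. $\square$

**Remark 3.1** Applied at every $\mu_0\in\Lambda$, Theorem 3.2 gives Theorems 3.1 and 3.2 of [6] without their assumption (iv). The upper semicontinuity argument in [6] uses one functional for a whole net of solutions, although that functional may depend on the index. Lemma 3.1 allows for this dependence.

The next example satisfies the hypotheses of Theorem 3.2 but not those of [6].

**Example 3.1** Let $X=\mathbb R^n$, $Y=\mathbb R^m$, $C=\mathbb R^m_+$ and $e=(1,\dots,1)$. Let $a_1,\dots,a_m:\Lambda\to\mathbb R^n$ be continuous, and let $A$ be continuous and compact-valued with $\operatorname{co}\{a_1(\mu),\dots,a_m(\mu)\}\subset A(\mu)$. For any u.s.c. mapping $R$ with nonempty compact values in $[0,\tfrac12)^m$, put
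$$F(x,y,\mu)=\big(\langle x-a_i(\mu),y-x\rangle\big)_{i=1}^m+\|x-y\|^2R(x,y,\mu).$$
Then $F$ is $C$-strictly monotone, and $\sum_if_ia_i(\mu)\in S_f(\mu)$ for each $f\in\Delta$. By Theorem 3.2, $S(\mu)=\operatorname{co}\{a_1(\mu),\dots,a_m(\mu)\}$.

In particular, take $n=1$, $m=2$, $\Lambda=(0,2]$, $A(\mu)=[0,2]$, $a_1=0$, $a_2=\mu$ and
$$R(x,y,\mu)=\Big(\frac1{3\max\{1,|x-y|^2\}},\,0\Big).$$
Then $F(0,y,\mu)=(\tfrac13\min\{y^2,1\},-\mu y)$. The mean of the values at $y=0$ and $y=2$ is $(\tfrac16,-\mu)$. It lies in $F(0,y,\mu)+C$ only if both $y\ge1$ and $y^2\le\tfrac12$, which is impossible. So $C$-convexlikeness fails at every parameter.

**Remark 3.2** In case (b) of Theorem 3.1, the individual mappings $S_f$ need not be l.s.c., whereas the proof in [6] rests on this property. For instance, let $A(\mu)=\Lambda=[0,1]$, $C=\mathbb R^2_+$ and $F(x,y,\mu)=(y-x)(1+\mu,-1)$. Then (R2) holds everywhere and $D(0)=[0,1]$. For $f=(\tfrac12,\tfrac12)$, however, $S_f(0)=[0,1]$ and $S_f(\mu)=\{0\}$ for $\mu>0$.

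We give two corollaries. The first concerns the efficient solution set
$$E(\mu)=\{x\in A(\mu)\mid F(x,y,\mu)\cap(-C\setminus\{0\})=\emptyset,\ \forall y\in A(\mu)\},$$
whose lower semicontinuity was studied in [11] for single-valued convex problems.

**Corollary 3.1** *Under the hypotheses of Theorem 3.2, assume that some $h\in\Delta$ is positive on $C\setminus\{0\}$. Then $E$ is l.s.c. at $\mu_0$.*

**Proof.** Write $W_f(\mu_0)=\{s(f)\}$. By Lemma 3.1, $s$ is continuous. Let $Q$ be an open set meeting $E(\mu_0)$. Since $E(\mu_0)\subset S(\mu_0)=s(\Delta)$, we have $s(f)\in Q$ for some $f$.

For small $t>0$, the functional $g=(1-t)f+th$ also satisfies $s(g)\in Q$. It is positive on $C\setminus\{0\}$, so $S_g(\mu)\subset E(\mu)$ for all $\mu$. By Lemma 3.1, $\emptyset\ne S_g(\mu)\subset Q$ for $\mu$ near $\mu_0$. $\square$

The second corollary uses strict concavity in the first variable, a familiar substitute for monotonicity. Again no convexity in the second variable is required.

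**Corollary 3.2** *Let $A$ be continuous at $\mu_0$, let $A(\mu_0)$ be convex, and let (PGVEP) be scalarly solvable in a neighborhood of $\mu_0$. Assume that $G=F(\cdot,\cdot,\mu_0)$ is single-valued on $A(\mu_0)\times A(\mu_0)$, vanishes on the diagonal, and satisfies*
$$G((1-t)x_1+tx_2,y)\in(1-t)G(x_1,y)+tG(x_2,y)+\operatorname{int}C$$
*for all $x_1,x_2,y\in A(\mu_0)$ with $x_1\ne x_2$ and all $t\in(0,1)$. Then $S$ is continuous at $\mu_0$.*

**Proof.** If $W_f(\mu_0)$ contained two distinct points, their midpoint $w$ would satisfy $f(G(w,w))>0$, which is impossible. So (a) of Theorem 3.1 holds.

Let $y\ne x$ dominate $x$, that is, $G(y,x)\in C$, and put $w=(x+y)/2$. Then $G(w,x)\in\operatorname{int}C$. Since $G$ is continuous, $G(w,u)\in\operatorname{int}C$ for $u=(1-t)x+tw$ with $t>0$ small. From
$$0=G(u,u)\in(1-t)G(x,u)+tG(w,u)+\operatorname{int}C$$
we obtain $G(x,u)\in-\operatorname{int}C$. Hence $x\notin W(\mu_0)$, and (5) holds. $\square$

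## 4 Hidden Convexity, Estimates and Sharpness

Example 3.1 shows that the remaining assumptions of [6] do not imply convexlikeness. They do force a weaker convexity property, of the kind assumed in theorems of the alternative [20]. Write $\operatorname{cone}M=\{\lambda z\mid\lambda\ge0,\ z\in M\}$ and $F(x,A(\mu),\mu)=\bigcup_{y\in A(\mu)}F(x,y,\mu)$.

**Theorem 4.1** *Let $F(\cdot,\cdot,\mu)$ be $C$-strictly monotone, and let (PGVEP) be scalarly solvable at $\mu$. For $x\in A(\mu)$, put $\Delta_x=\{f\in\Delta\mid x\in S_f(\mu)\}$. Then*
$$\operatorname{cone}F(x,A(\mu),\mu)+\operatorname{int}C=\{v\in Y\mid f(v)>0,\ \forall f\in\Delta_x\}.$$
*In particular, the set on the left is convex.*

**Proof.** We omit $\mu$. The inclusion "$\subset$" follows from the definition of $S_f$.

By (3), $S_f=W_f=\{s(f)\}$ for a mapping $s:\Delta\to A$. This mapping has a closed graph and $A$ is compact, so $s$ is continuous and $\Delta_x=s^{-1}(x)$ is compact.

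Let $v$ belong to the right-hand side. Choose $\delta>0$ with $f(v)>\delta$ on $\Delta_x$, and put $K=\{f\in\Delta\mid f(v)\le\delta\}$. Then $K$ is compact, and $s(f)\ne x$ for $f\in K$. By (3) and Lemma 2.1(iii), there is $\rho>0$ such that
$$\sigma_g(x,s(f))+\sigma_g(s(f),x)\le-\rho,\qquad\forall f\in K,\ g\in\Delta.\tag{8}$$
For $f,g\in\Delta$, define
$$\lambda(f)=\rho^{-1}\max\{\delta-f(v),0\},\qquad\varphi(f,g)=\lambda(f)\big(\sigma_g(s(f),x)+\rho\big)+g(v)-\delta.$$
Since $\lambda$ is continuous and nonnegative, $\varphi$ is upper semicontinuous in $f$ and convex in $g$. Since $\sigma_f(s(f),x)\ge0$, we have $\varphi(f,f)\ge0$. By Lemma 2.2, some $f\in\Delta$ satisfies $\varphi(f,g)\ge0$ for all $g\in\Delta$.

Either $\lambda(f)=0$, or $f\in K$ and (8) applies. In both cases,
$$\lambda(f)\sigma_g(x,s(f))\le-\lambda(f)\big(\sigma_g(s(f),x)+\rho\big)\le g(v)-\delta,\qquad\forall g\in\Delta.$$
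For any $z\in F(x,s(f))$, it follows that $g(v-\lambda(f)z)\ge\delta$ for all $g\in\Delta$. Hence $v\in\lambda(f)z+\operatorname{int}C$. $\square$

Lemma 3.2 also gives a quantitative result without convexity. For earlier Hölder estimates under other hypotheses, see [3,5,13]. Let $d$ be a metric on $B$, and let $d_H$ be the associated Hausdorff distance.

**Theorem 4.2** *Let (PGVEP) be scalarly solvable at $\mu_0$ and at $\mu$. Assume that $\rho\ge0$, $\omega:(0,\infty)\to(0,\infty)$ and $\eta:(0,\infty)\to\mathbb R$ have the following properties:*

(i) *$F(x,y,\mu_0)+F(y,x,\mu_0)+\omega(d(x,y))e\subset-C$ for all distinct $x,y\in A(\mu_0)$;*

(ii) *every point of either of the sets $A(\mu_0)$, $A(\mu)$ is at distance at most $\rho$ from some point of the other;*

(iii) *$F(x',y',\mu)\subset F(x,y,\mu_0)+\eta(d(x,y))e-C$ whenever $x,y\in A(\mu_0)$ are distinct, $x',y'\in A(\mu)$, $d(x,x')\le\rho$ and $d(y,y')\le\rho$.*

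*Then*
$$d_H(S(\mu),S(\mu_0))\le\rho+r,\qquad r=\sup\big(\{0\}\cup\{t>0\mid\omega(t)\le\eta(t)\}\big).$$

**Proof.** Let $x,y\in A(\mu_0)$ and $x',y'\in A(\mu)$ satisfy $d(x,x')\le\rho$ and $d(y,y')\le\rho$, and let $g\in\Delta$. We first show that
$$\sigma_g(x',y',\mu)\ge0\ \text{ and }\ \sigma_g(y,x,\mu_0)\ge0\quad\Longrightarrow\quad d(x',y)\le\rho+r.\tag{9}$$
This is clear if $x=y$. Otherwise put $t=d(x,y)$. By (iii) and (i),
$$0\le\sigma_g(x,y,\mu_0)+\eta(t)\le-\sigma_g(y,x,\mu_0)-\omega(t)+\eta(t)\le\eta(t)-\omega(t).$$
So $t\le r$, and (9) follows.

By (i), $F(\cdot,\cdot,\mu_0)$ is $C$-strictly monotone, so (R1) holds at $\mu_0$. Theorem 3.2, applied with the parameter space $\{\mu_0\}$, gives (6).

Let $y\in S(\mu_0)$. By (6), $y\in S_g(\mu_0)$ for some $g$. Take $x'\in S_g(\mu)\subset S(\mu)$, and choose $x$ and $y'$ by (ii). Then (9) gives $d(x',y)\le\rho+r$.

Conversely, let $x'\in S(\mu)$, and choose $x$ by (ii). By Lemma 3.2, some $y\in S(\mu_0)$ dominates $x$ at $\mu_0$. Choose $y'$ by (ii). By (2), $\sigma_g(x',y',\mu)\ge0$ for some $g$, and (9) applies again. $\square$

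**Remark 4.1** If $\rho=0$, $\omega(t)=\kappa t^a$ and $\eta(t)=\delta t^b$, where $\kappa>0$, $\delta\geq 0$ and $0\le b<a$, then
$$d_H(S(\mu),S(\mu_0))\le(\delta/\kappa)^{1/(a-b)}.$$
Equality holds for the scalar problem $F(x,y,\mu)=(x-\mu)(y-x)$ with $A(\mu)=\Lambda=[-1,1]$. There $S(\mu)=\{\mu\}$, $a=2$, $b=\kappa=1$ and $\delta=|\mu-\mu_0|$.

We next determine exactly which single-valued problems remain stable under all scalarly solvable perturbations. The question is in the spirit of the theory of essential solutions [18].

Let $K\subset X$ be a nonempty compact metrizable set without isolated points, and let $G:K\times K\to Y$ be continuous with $G(x,x)=0$. Denote the solution set of this problem by $S^0$ and its scalarized solution sets by $S_f^0$. An *admissible perturbation* is a problem (PGVEP) that satisfies (H) and is scalarly solvable at every parameter, with $A$ continuous at $\mu_0$, $A(\mu_0)=K$ and $F(\cdot,\cdot,\mu_0)=G$ on $K\times K$.

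**Theorem 4.3** *In this setting, let $S_f^0\ne\emptyset$ for all $f\in\Delta$. The following statements are equivalent:*

(i) *$S$ is l.s.c. at $\mu_0$ for every admissible perturbation;*

(ii) *every open set meeting $S^0$ contains $S_f^0$ for some $f\in\Delta$.*

*Either statement implies $S^0=\bigcup_{f\in\Delta}S_f^0$.*

**Proof.** Assume (ii), and let $Q$ be an open set meeting $S^0$. For some $f$ we have $W_f(\mu_0)=S_f^0\subset Q$. Lemma 3.1 gives $\emptyset\ne S_f(\mu)\subset Q$ for $\mu$ near $\mu_0$. This proves (i).

Conversely, suppose that an open set $Q$ meets $S^0$ and contains no $S_f^0$. Then the compact set $L=K\setminus Q$ meets every $S_f^0$. Let $d$ be a compatible metric on $K$, and define the continuous function
$$h(x,y)=d(x,y)+\max\Big\{0,\max_{f\in\Delta}f(G(x,y))\Big\}.$$
Take $\Lambda=[0,1]$, $\mu_0=0$, $A(\mu)=B=K$ and
$$F(x,y,\mu)=G(x,y)-\min\{\mu\,d(x,L),\,h(x,y)\}\,e.$$
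This mapping is continuous and vanishes on the diagonal. For $x\in L$ we have $F(x,\cdot,\mu)=G(x,\cdot)$. Hence $S_f(\mu)\supset S_f^0\cap L\ne\emptyset$, and the perturbation is admissible.

Let $\mu>0$ and $x\in K\cap Q$. Since $h(x,x)=0$ and $x$ is not isolated, there is $y\ne x$ with $h(x,y)<\mu\,d(x,L)$. Then $f(F(x,y,\mu))\le-d(x,y)<0$ for all $f\in\Delta$, so $x\notin S(\mu)$. Thus $S(\mu)\cap Q=\emptyset$ for all $\mu>0$, and (i) fails.

Finally, $\bigcup_fS_f^0$ is the projection of a closed subset of $\Delta\times K$, so it is compact. Under (ii) it is dense in $S^0$, and hence equals $S^0$. $\square$

In this setting, therefore, the representation (6) is necessary for stability under all admissible perturbations. We finish with two examples. In both, $C=\mathbb R_+^2$, $e=(1,1)$, $\Lambda=[0,1]$ and $\mu_0=0$, and we write $f_\theta=(1-\theta,\theta)$ for $\theta\in[0,1]$.

**Example 4.1** Let $A(\mu)=[0,1]$ and
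$$F(x,y,\mu)=(y-x)T(x)-\mu x(1-x)\sqrt{|y-x|}\;e,$$
where $T(x)=(x,x-1)$ or $T(x)=(1,-1)$. In both cases $S(0)=[0,1]$. If $\mu>0$ and $0<x<1$, then $F(x,y,\mu)\in-\operatorname{int}C$ for $y\ne x$ close to $x$. Hence $S(\mu)=\{0,1\}$ for $\mu>0$, and $S$ is not l.s.c. at $0$.

For $T(x)=(x,x-1)$, the bifunction is $C$-strictly monotone at every parameter. So scalar solvability in Theorem 3.2 cannot be replaced by $S(\mu)\ne\emptyset$.

For $T(x)=(1,-1)$, the problem is scalarly solvable at every parameter, and $D(0)=[0,1]$. All the sets $S_{f_\theta}(\mu)$ with $\theta\ne\frac12$ are singletons, while $S_{f_{1/2}}(0)=[0,1]$ and $S_{f_{1/2}}(\mu)=\{0,1\}$ for $\mu>0$. So in Theorem 3.1 neither uniqueness in (a) nor acyclicity in (R2) may be dropped for even one functional.

The theorems of [12,15] allow non-unique scalar solutions by means of a condition of the following type: for each $x\in A(\mu)\setminus S_f(\mu)$ there is $y\in S_f(\mu)$ such that
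$$F(x,y,\mu)+F(y,x,\mu)+\kappa\,d(x,y)^a e\subset-C,\tag{10}$$
where $\kappa,a>0$. We do not claim to contain those theorems. The last example shows that under (10), in contrast with strict monotonicity, convexlikeness cannot simply be deleted.

**Example 4.2** Let $A(\mu)=([0,1]\times\{-1,1\})\cup\{o\}\subset\mathbb R^2$, where $o=(0,0)$, with the Euclidean metric. Define a continuous mapping $F$ by $F(o,o,\mu)=0$ and
$$F((s,i),(t,j),\mu)=(t-s)(s,s-1),\qquad F((s,i),o,\mu)=i\,(s,s-1),$$
$$F(o,(t,1),\mu)=(-1,-\mu),\qquad F(o,(t,-1),\mu)=(-\mu,-1).$$
Then $S_{f_\theta}(\mu)=\{(\theta,1),(\theta,-1)\}$ for all $\theta$ and $\mu$.

Condition (10) holds with $a=2$ and $\kappa=\frac14$. For $x=(s,i)$, take $y=(\theta,i)$. For $x=o$, take $y=(\theta,1)$ if $\theta\le\frac12$, and $y=(\theta,-1)$ otherwise.

However, the isolated point $o$ belongs to $S(0)$ and to no $S(\mu)$ with $\mu>0$. Hence $S$ is not l.s.c. at $0$.
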